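# The Optimal Equivalence Constant of Fraction Function Minimization in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimizing the fraction function penalty under linear constraints solves $\ell_0$ minimization once its parameter is large. This paper determines how large. First, for arbitrary data, we sharpen the bound of Li, Zhang, Cui, and Peng and give a partial converse. Second, for a $k$-sparse signal and $k+d$ Gaussian measurements, we find the optimal constant up to a factor $1+o(1)$ over a range of growing $d$, although it exceeds every power of the dimension. Finally, for fixed $d\ge2$, we prove that it has a Fréchet limit law with an explicit normalization.**

## I. Introduction

Compressed sensing seeks to identify a sparse vector from $m<n$ linear measurements. For $A\in\mathbb R^{m\times n}$ of full row rank and $b\neq0$, the basic model is
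$$(P_0)\qquad \min\|x\|_0\quad\text{s.t. } Ax=b .$$
We write $k$ for its optimal value and put $d=m-k$. Since $(P_0)$ is NP-hard, it is often replaced by a continuous problem. One choice is
$$(FP_a)\qquad \min P_a(x)=\sum_{i=1}^n\frac{a|x_i|}{1+a|x_i|}\quad\text{s.t. } Ax=b .$$
Its penalty is called the fraction function, or transformed $\ell_1$. The *equivalence constant* $a^*=a^*(A,b)$ is the least $a_0\ge0$ such that, for every $a>a_0$, all optimal solutions of $(FP_a)$ solve $(P_0)$.

Call a solution of $Ax=b$ *basic* if the columns on its support are linearly independent. The proof of the equivalence theorem of Li, Zhang, Cui, and Peng [7, Theorem 2] gives
$$a^*\le k/r(A,b),\tag{1}$$
where $r(A,b)$ is the smallest nonzero magnitude occurring in a basic solution.

Finiteness arguments of this kind go back to [2]. The recovery condition of Woodworth and Chartrand [13] uses the same smallest magnitude and assumes $m\ge2k$. Lv and Fan [9] give a local recovery condition. The restricted isometry conditions of Zhang and Xin [14], and their recent improvement [8], also force $m\ge2k$. For the related log-sum penalty, recovery near $m=k$ is studied by the replica method in [10]. None of these works determines $a^*$ near the limit $m=k$, where the choice of $a$ matters most.

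We first improve (1) for all $A$ and $b$. We then compute $a^*$ itself, and not only its exponent, for Gaussian matrices near this limit. For a well-spread unit signal and a range of growing $d$,
$$a^*\sim\sqrt{\frac{2e\log(n/d)}{d\,(1-k/n)}}\;\max_{1\le j\le k}\,j\binom nk^{1/(d+j)} .$$
For fixed $d\geq2$, the constant stays random, and we find its limit law. In both regimes, the bound (1) is at least $(a^*)^{(1-o(1))(d+1)}$.

Our second moment argument is related to those for sparse regression codes [12]. The use of factorial moments for exponentially small residuals follows the treatment of number partitioning in [1].

Section II collects preliminaries, and Section III treats arbitrary matrices. Sections IV and V treat Gaussian matrices with growing and fixed $d$, respectively. Section VI concludes.

## II. Preliminaries and Properties of the Penalty

Put $p(t)=|t|/(1+|t|)$ and $P=P_1$, so that $P_a(x)=P(ax)$. The function $p$ is subadditive, and
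$$p(\|u\|_1)\le P(u)\le\|u\|_1\le(1+\|u\|_\infty)P(u).\tag{2}$$

We write $|z|_{(j)}$ for the $j$th largest magnitude in $z$, $B_1$ for the unit $\ell_1$ ball, and $\|\cdot\|$ for the Euclidean or operator norm. The columns of $A$ are $A_i$. For an index set $T$, let $\Pi_T$ be the orthogonal projection onto $(\operatorname{span}A_T)^\perp$, and put $\delta_T=\|\Pi_Tb\|$.

Let $\mathcal B$ be the finite set of basic solutions with more than $k$ nonzero entries. A *rival at level $a$* is a vector $y=az$ with $z\in\mathcal B$ and $P(y)<k$.

*Lemma 1:*

1) If there is no rival at level $a$, then $a^*\le a$.
2) If $x^0$ is the only solution of $(P_0)$ and some feasible $z$ has $P_a(z)<P_a(x^0)$, then $a^*\ge a$.

*Proof:* On the feasible polyhedron in each orthant, $P_a$ is concave and bounded below, so $(FP_a)$ has an optimal solution. This gives 2). Every optimal solution is basic [7, Lemma 3]. Under the hypothesis of 1), $P_{a'}(z)\ge k$ for all $a'\ge a$ and $z\in\mathcal B$, whereas a solution of $(P_0)$ has penalty less than $k$. ∎

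## III. Equivalence of $(FP_a)$ and $(P_0)$ for Arbitrary Matrices

If $\mathcal B$ is empty, then $a^*=0$. Otherwise, define
$$\varrho=\min_{z\in\mathcal B}\sqrt{|z|_{(k)}\,|z|_{(k+1)}}\ \ge\ r(A,b).$$

*Theorem 1:*

1) For all $A$ and $b$, we have $a^*\le k/\varrho$.
2) There is a rival at level $1/(4d\varrho)$. Suppose further that $(P_0)$ has a unique solution $x^0$, and that a vector $z$ attaining $\varrho$ satisfies $|z|_{(k)}\le|x^0|_{(k)}/(10kd)$. Then $a^*\ge1/(4d\varrho)$.

*Proof:* For $z\in\mathcal B$, write $\alpha=a|z|_{(k)}$, $\beta=a|z|_{(k+1)}$, and $\sigma=\sqrt{\alpha\beta}\ge\beta$.

If $a=k/\varrho$, then $\sigma\ge k$, and
$$P_a(z)-k\ge\frac{\alpha\beta-(k-1)\beta-k}{(1+\alpha)(1+\beta)}\ge\frac{(\sigma-k)(\sigma+1)}{(1+\alpha)(1+\beta)}\ge0 .$$
Lemma 1 gives 1).

If $a=1/(4d\varrho)$ and $z$ attains $\varrho$, then $\beta\le\sigma=1/(4d)\le\alpha$. Thus $d\beta(1+\alpha)<1/2$, and
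$$P_a(z)\le k-\frac1{1+\alpha}+d\beta<k-\frac1{2(1+\alpha)}\le k-\frac1{10d\alpha}.$$
The further hypothesis gives $P_a(x^0)\ge k-k/(a|x^0|_{(k)})\ge k-1/(10d\alpha)$. Lemma 1 now gives 2). ∎

One small coordinate of a basic solution makes (1) large. For the new bound to be large, $d$ coordinates must be small together. The following corollary quantifies this.

*Corollary 1:* Fix a matrix $A$ in which every $m$ columns are independent, and a set $S$ of size $k\le m-2$. Let $b=Ax^0$, where $x^0$ is supported on $S$ and has a bounded density with compact support in $(\mathbb R\setminus\{0\})^S$. Then $\Pr(a^*>t)=O(t^{-(d+1)})$.

*Proof:* Almost surely, $(P_0)$ has value $k$. It suffices to show that $\Pr(\varrho\le\epsilon)=O(\epsilon^{d+1})$. Every $z\in\mathcal B$ has the form $A_V^{-1}b$ with $|V|=m$ and $V\not\supseteq S$. Fix $V$ and the sets $T\subset U\subset V$ of the $k-1$ and $k$ largest entries; there are finitely many choices.

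If $|S\setminus T|\le d$, then $z_{V\setminus U}$ is an injective linear function of $x^0_{S\setminus U}$, so $|z|_{(k+1)}$ is bounded away from zero. Otherwise, $x^0\mapsto z_{V\setminus T}$ maps onto $\mathbb R^{d+1}$, so $z_{V\setminus T}$ has a bounded density. The relevant region has volume
$$\int_{\mathbb R}\big(2\min\{|v|,\epsilon^2/|v|\}\big)^d\,dv=O(\epsilon^{d+1}).\qquad∎$$

## IV. The Equivalence Constant for Gaussian Matrices

From now on, $A$ has independent $N(0,1)$ entries and $b=Ax^0$, where $x^0$ is deterministic with support $S$ of size $k$. We let $n\to\infty$ and assume, for a fixed $K$, that
$$d\ge2,\quad k\le\frac n3,\quad\|x^0\|=1,\quad|x^0|_{(k)}\ge n^{-K},\quad\|x^0\|_\infty^2\,d\log n\to0.\tag{H}$$

The normalization is harmless, since $a^*(A,cb)=a^*(A,b)/c$ for $c>0$. The last condition implies $d\log n=o(k)$, and is equivalent to it for entries of comparable size. Normalized Gaussian amplitudes satisfy the conditions on $x^0$ with probability tending to one if $d\log^2n=o(k)$. Almost surely, $x^0$ is the only solution of $(P_0)$.

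We abbreviate "with probability tending to one" by w.h.p. Constants $C,c>0$ may change from line to line and depend only on fixed parameters. Put
$$\Lambda=\log\binom nk,\qquad s=\sqrt{1-k/n},\qquad s_T=\|x^0_{T^c}\|,$$
$$\omega_D=\sqrt{2\log(n/D)},\qquad N_D=\binom n{m-D},\qquad\Delta_D=\sqrt2\Big(\frac{\Gamma(D/2+1)}{N_D}\Big)^{1/D}.$$
Since $\Lambda\ge k$, the quantity $e^{\Lambda/d}$ exceeds every power of $n$. We also use the standard bound $\Pr(\|A\|>n)\le e^{-n^2/4}$ for large $n$.

Let $|T|=m-D$ and $T\not\supseteq S$. Given $A_T$, the vectors $\Pi_TA_i$, $i\notin T$, are independent standard Gaussian vectors in dimension $D$. Hence $\delta_T$ has the law of $s_T\chi_D$, and
$$\Pr(\delta_T\le t)\le N_D^{-1}\big(t/(s_T\Delta_D)\big)^D.\tag{3}$$
If $J\subset T\setminus S$ has size $\ell$, rotation invariance shows that $(\delta_T/\delta_{T\setminus J})^2$ is $\mathrm{Beta}(D/2,\ell/2)$ and independent of $A_{J^c}$. For $\ell\ge2$, therefore,
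$$\Pr(\delta_T\le\theta\,\delta_{T\setminus J}\mid A_{J^c})\le\gamma_\ell\theta^D,\qquad\gamma_\ell=\frac{\Gamma((D+\ell)/2)}{\Gamma(D/2+1)\Gamma(\ell/2)},\tag{4}$$
with asymptotic equality when $\ell\theta^2\to0$.

Choose $\varepsilon_n\to0$ with $\varepsilon_n^2/(\|x^0\|_\infty^2d\log n)\to\infty$, and let $1\le D\le2d$. Among sets of size $m-D$:

- $T$ is *typical* if $|s_T^2-s^2|\le\varepsilon_n$ and $|T\cap S|\le k^2/n+\varepsilon_nk$.
- Distinct $T,T'$ are *close* if $|T\cap T'|>k^2/n+\varepsilon_nk$, and *far* otherwise.

The indicators of a uniform subset of given size are negatively associated [6]. Hoeffding's bound thus applies: $\sum_{i\in T}c_i$ deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum c_i^2)$. Consequently, for every fixed $M$ and large $n$,
$$\text{the fractions of atypical sets, and of sets close to a given set, are at most }n^{-Md}.\tag{5}$$

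*Lemma 2:* Let $G$ be a standard Gaussian $D\times n'$ matrix with $D\le n'$ and $n/4\le n'\le n$.

1) If $D=o(n)$, then w.h.p. $GB_1$ contains the centered ball of radius $(1-o(1))\omega_D$.
2) For a fixed vector $w$ with $\|w\|>t>0$,
$$\Pr(Gw\in tGB_1)\le\Big(\frac{\kappa t}{\|w\|-t}\Big)^D$$
with $\kappa=n$. If $\log n\ll D\ll n$, one may take $\kappa=(1+o(1))\omega_D\sqrt{e/D}$.

*Proof:* See the Appendix.

*Lemma 3:* Let $1\le D\le2d$ and $\delta\le n^CN_D^{-1/D}$. For every fixed $M$ and large $n$, each typical $T$ of size $m-D$ satisfies
$$\sum_{T'\text{ typical, close to }T}\Pr(\delta_T\le\delta,\ \delta_{T'}\le\delta,\ \|A\|\le n)\le n^{-M}\Pr(\delta_T\le\delta).$$

*Proof:* See the Appendix.

*Lemma 4:* Let $d^2=o(n)$, $1\le D\le2d$, and $\epsilon>0$. W.h.p., there is a typical $T$ of size $m-D$ such that
$$\delta_T\le(1+2\epsilon)n^{1/D}s\Delta_D$$
and $\Pi_TAB_1$ contains the centered $D$-dimensional ball of radius $(1-o(1))\omega_D$.

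*Proof:* See the Appendix.

*Lemma 5:* There is $H=n^C\ge n^2$, with $C$ depending only on $K$, such that for any given $a\ge n^{-2}e^{\Lambda/(d+1)}$, w.h.p. every rival $y$ at level $a$ satisfies $|y|_{(k)}\le H$.

*Proof:* See the Appendix.

*Theorem 2:* Assume (H), $d/\log n\to\infty$, and $d^2/n\to0$. Then $a^*/\bar a\to1$ in probability, where
$$\bar a=\sqrt{\frac{2e\log(n/d)}{d\,(1-k/n)}}\;\max_{1\le j\le k}\,j\binom nk^{1/(d+j)} .$$

*Proof:* Write $g_j=je^{\Lambda/(d+j)}$ and $g=\max_jg_j$. Put $j_0=\lceil d^2/\Lambda\rceil$, so that $j_0\log n=o(d)$. For $j\ge200j_0$ and large $n$,
$$(d+j)\log\frac{g_{j_0}}{g_j}\ge\frac{\Lambda j}{3d}-d\log\frac{j\Lambda}{d^2}-j\log n\ge\frac{\Lambda j}{4d}.\tag{6}$$
In particular, the maximum is attained at some $j<200j_0$. Fix $\epsilon\in(0,1)$.

*1) Lower bound.* Take a maximizing $j$ and put $D=d+j\sim d$. Since $n^{-j}e^\Lambda\le N_D\le e^\Lambda$, Stirling's formula gives
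$$n^{1/D}\Delta_D\sim\sqrt{d/e}\,e^{-\Lambda/D}.$$
By Lemma 4, w.h.p. there is a feasible vector $v+u$ with $\|v\|_0\le k-j$ and $\|u\|_1\le(1+2\epsilon+o(1))j/\bar a$. At $a=\bar a/(1+3\epsilon)$, its penalty is at most
$$k-j+a\|u\|_1\le k-\epsilon/5 .$$
On the other hand, $P_a(x^0)\ge k-kn^K/a=k-o(1)$. Hence $a^*\ge a$.

*2) Upper bound.* Put $a=(1+\epsilon)^5\bar a$, and let $y$ be a rival. By Lemma 5, we may assume that $T=\{i:|y_i|>H\}$ has size $k-j$ for some $1\le j\le k$. Then
$$P(y_{T^c})\le j+k/H\le(1+\epsilon)j .$$

At most $4j/\epsilon$ entries of $y_{T^c}$ exceed $\epsilon$ in magnitude. Round these to multiples of $\epsilon/n$ and replace the others by zero. The resulting vector $v$ belongs to a deterministic set of at most $n^{Cj}$ vectors, and (2) gives $\|y_{T^c}-v\|_1\le(1+\epsilon)^3j$. With $G=\Pi_TA_{T^c}$, feasibility implies
$$G(ax^0_{T^c}-v)\in(1+\epsilon)^3j\,GB_1 .$$
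Here $\|v\|+(1+\epsilon)^3j\le n^C=o(as_T)$, so Lemma 2 applies with $D=d+j$.

For $j\le d$, (5) and $s_T\ge n^{-K}$ give $\sum_Ts_T^{-D}\le e^\Lambda((1+o(1))/s)^D$. A rival with this value of $j$ therefore exists with probability at most
$$n^{Cj}(1+\epsilon)^{-d}(g_j/g)^{d+j}.$$
This is at most $e^{o(d)}(1+\epsilon)^{-d}$: use $j\log n=o(d)$ if $j<200j_0$, and (6) otherwise.

For $j>d$, the choice $\kappa=n$ and (6) give the bound $n^{Cj}e^{-\Lambda j/(4d)}$. The sum over all $j$ tends to zero. By Lemma 1, $a^*\le a$ w.h.p. ∎

If $d^2=o(\Lambda)$, the maximum is attained at $j=1$. If $d^2/\Lambda\to\infty$, it is asymptotic to $d^2\binom nk^{1/d}/(e\Lambda)$.

## V. The Limit Law for a Fixed Number of Extra Measurements

In this section, $d\ge2$ is fixed and $k=o(n)$. The best rivals now have a different shape: $k-1$ large entries, one intermediate entry, and a very small remainder.

Put $D=d+1$, $N=\binom n{k-1}$, $\omega=\sqrt{2\log n}$, and
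$$c_d=\frac{2^{d/2}\,\Gamma(d+1/2)}{\sqrt\pi\,\Gamma(d/2+1)} .$$
For $|T|=k-1$ and $i\notin T$, write $w_i=\Pi_TA_i$ and define
$$\tau_{T,i}=\frac{\sin\angle(w_i,\Pi_Tb)}{\|w_i\|},\qquad\tau_T=\min_{i\notin T}\tau_{T,i},\qquad\xi_T=\Big(\frac{\delta_T}{\Delta_D}\Big)^D,\qquad\eta_T=nc_d\tau_T^d .$$
The density of $\xi_T$ is at most $s_T^{-D}/N$.

Let $T$ be typical, and condition on $A_T$ and $\Pi_Tb$, with $\delta_T\le1$. For $i\notin S\cup T$, the $w_i$ remain independent and standard. For $i\in S\setminus T$, $w_i$ is Gaussian with mean $o(1)$ and covariance $(1-o(1))I$, so its density is at most a constant times that of $N(0,2I)$.

For a standard vector, the squared sine is $\mathrm{Beta}(d/2,1/2)$ and independent of the norm. The norm has $d$th moment $2^{d/2}\Gamma(d+1/2)/\Gamma(D/2)$. Thus, conditionally,
$$\Pr(\tau_{T,i}\le t)\le Ct^d\quad(i\notin T),\qquad\Pr(\tau_{T,i}\le t)\sim c_dt^d\quad(i\notin S\cup T,\ t\to0).\tag{7}$$

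*Lemma 6:* The points $(\xi_T,\eta_T)$, indexed by typical sets of size $k-1$, converge in distribution on bounded subsets of $[0,\infty)^2$ to a Poisson process with intensity $e^{-\eta}\,d\xi\,d\eta$.

*Proof:* See the Appendix.

*Theorem 3:* Assume (H), with $d\ge2$ fixed and $k=o(n)$. Put
$$\tilde a=\left(\frac{\Gamma\big(\frac{d-1}{2d}\big)}{\Gamma\big(\frac{d+3}2\big)}\binom n{k-1}\right)^{1/(d+1)}(c_dn)^{1/(2d)}\Big(\frac{\log n}2\Big)^{1/4}.$$
Then, for every $t>0$,
$$\Pr(a^*\le t\tilde a)\longrightarrow\exp\big(-t^{-(d+1)}\big).$$

*Proof:* Define $a_T=\sqrt{\omega/\tau_T}/\delta_T$. Then
$$a_T/\tilde a=\Gamma\big(\tfrac{d-1}{2d}\big)^{-1/D}\xi_T^{-1/D}\eta_T^{-1/(2d)} .$$
Since $\int_0^\infty\eta^{-D/(2d)}e^{-\eta}d\eta=\Gamma(\frac{d-1}{2d})$, the region where this ratio is at least $t$ has limiting intensity $t^{-D}$. Fix $R>1$ and put $a=t\tilde a$.

By (3), (5), Gaussian tail bounds, Lemma 2, and Markov's inequality, the following hold w.h.p.

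- For fixed $C'$, every $T$ with $\xi_T\le n^{C'}$ is typical and has $\max_i\|w_i\|\le C\omega$.
- Every $T$ with $\xi_T\le R$ has $n^{-1}\le\|w_i\|\le(1+o(1))\omega$ for all $i\notin T$, and $\Pi_TAB_1$ contains the centered ball of radius $(1-o(1))\omega$.

*1) A large $a_T$ destroys equivalence.* Suppose that $1/R\le\xi_T\le R$ and $a_T\ge(1+\epsilon)a$. Let $i$ attain $\tau_T$, and put $\zeta=a\delta_T/\|w_i\|$. Since $a\delta_T\asymp n^{1/(2d)}\sqrt\omega$, we have $\zeta\to\infty$ and $\zeta\le n^C$.

The vector $a\Pi_Tb$ is a multiple of $w_i$, with coefficient at most $\zeta$ in magnitude, plus a remainder of norm $\tau_T(a\delta_T)^2/\zeta$. The remainder equals $\Pi_TAu$ for some $u$ with $\|u\|_1\le(1+o(1))(a/a_T)^2/\zeta$. Adding suitable entries on $T$ gives $y$ with $Ay=ab$ and
$$P(y)\le k-\frac1{1+\zeta}+\frac{1+o(1)}{(1+\epsilon)^2\zeta}\le k-n^{-C}<P_a(x^0).$$
Hence $a^*\ge a$.

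*2) A rival produces a large $a_T$.* Let $y$ be a rival at level $a$. Let $T$ index its $k-1$ largest entries, let $i$ index the $k$th, and let $u$ consist of the remaining entries. By Lemma 5, we may assume that $\zeta=|y_i|\le H$. Together with $\|A\|\le n$, this gives $\xi_T\le n^{C'}$.

We may also assume that $|y|_{(k-1)}>n^2H$. Otherwise, some set $T'$ of size $k-2$ has $a\delta_{T'}\le n^C$. By (3), this has probability at most $N(n^C/a)^{D+1}=o(1)$. It follows that
$$P(u)\le\frac1{1+\zeta}+\frac k{n^2H}=\frac{1+o(1)}{1+\zeta},\qquad\|u\|_1\le(1+\zeta)P(u)\le2 .$$

Except with probability $O(1/R)+o(1)$, every $\xi_T$ is at least $1/R$, so that $a\delta_T\gg\omega$. From
$$a\Pi_Tb=y_iw_i+\sum_lu_lw_l$$
we obtain $\zeta\|w_i\|\sim a\delta_T$ and $\zeta\to\infty$. Now (2) gives $\|u\|_1\le(1+o(1))/\zeta$, and therefore
$$\tau_T\le(1+o(1))\frac{\max_l\|w_l\|}{(a\delta_T)^2}.\tag{8}$$

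In particular, $\eta_T\le C\xi_T^{-2d/D}$, with $C$ independent of $R$. By (7), the expected number of typical sets satisfying this inequality and $R<\xi_T\le n^{C'}$ is at most
$$C\int_R^\infty\xi^{-2d/D}d\xi=O\big(R^{-(d-1)/D}\big).$$
Outside these exceptional events, $1/R\le\xi_T\le R$, and (8) gives $a_T\ge(1-o(1))a$.

Apply Lemma 6 to the bounded regions given by $1/R\le\xi_T\le R$ and $a_T\ge(1\pm\epsilon)a$. In view of Lemma 1, letting $R\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

We can now compare the two general bounds with the optimal constant.

*Corollary 2:* Under the hypotheses of Theorem 2 or Theorem 3, the bound $k/\varrho$ exceeds $a^*$ by a factor that is $O(kd)$ in probability. In contrast, w.h.p.
$$k/r(A,b)\ge(a^*)^{(1-o(1))(d+1)} .$$

*Proof:* The two proofs exclude rivals at a large constant multiple of $\bar a$ or $\tilde a$, with probability arbitrarily close to one. By Theorem 1, rivals exist at every level up to $1/(4d\varrho)$. This proves the first claim.

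Next, apply Lemma 4 with $D=1$, and choose $i$ with $\|\Pi_TA_i\|\ge1$. The basic solution on $T\cup\{i\}$ has a nonzero entry of magnitude at most $\delta_T\le Cne^{-\Lambda}$. Thus $\log(k/r(A,b))\ge(1-o(1))\Lambda$, whereas $\log a^*\sim\Lambda/(d+1)$. ∎

## VI. Conclusion

Theorem 1 strengthens the equivalence theorem of [7] for all data. For Gaussian measurements near $m=k$, it is within a polynomial factor of the truth, and Theorems 2 and 3 give the optimal constant with its leading coefficient.

The Gaussian results do not cover $d=1$, growing $d=O(\log n)$, or fixed $d$ with $k$ proportional to $n$. The condition $d^2=o(n)$ is used only for the lower bound in Theorem 2. All statements concern global minimizers and make no claim about computing them.

## Appendix

### Proofs of Lemmas

*Proof of Lemma 2:*

1) Inclusions of this type go back to Gluskin [4]. Let $\mathcal U$ be the set of $D$-sparse unit vectors, and let $g$ be standard Gaussian in $\mathbb R^{n'}$. Gordon's inequality [5] gives
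$$\mathbb E\min_{\|v\|=1}\max_{u\in\mathcal U}\langle v,Gu\rangle\ge\mathbb E\max_{u\in\mathcal U}\langle g,u\rangle-\sqrt D\ge\sqrt D\,\big(\mathbb E|g|_{(D)}-1\big).$$
The last expression is at least $(1-o(1))\sqrt D\,\omega_D$. The min–max is a $1$-Lipschitz function of $G$, so its variance is at most one. Since $\mathcal U\subset\sqrt DB_1$, comparing support functions proves the inclusion.

2) Put $\hat w=w/\|w\|$, $g=G\hat w$, and $G^\circ=G-g\hat w^T$. Then $g$ is standard Gaussian and independent of $G^\circ$. The event in question implies
$$g\in\frac t{\|w\|-t}\,G^\circ B_1 .$$
The volume of the convex hull of points moving at constant speeds in a common direction is convex in time [11]. Applying this to $G^\circ\pm g\hat w^T$ gives $\mathbb E\operatorname{vol}(G^\circ B_1)\le\mathbb E\operatorname{vol}(GB_1)$. It therefore suffices to prove, for $n'=n$, that
$$\mathbb E\operatorname{vol}(GB_1)\le(\sqrt{2\pi}\,\kappa)^D .$$
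A bounding box gives this with $\kappa=n$.

For the sharper bound, we sum over facets, as in Efron's method [3]. Take $D$ signed columns, and let $h$ be the distance from the origin to their affine hull. They span a facet with conditional probability $(1-\psi(h))^{n-D}$, where $\psi(h)=\Pr(|N(0,1)|>h)$. The cone over them has volume $|\det|/D!$, and $\mathbb E|\det|\le\sqrt{D!}$.

Mix these columns orthogonally so that the first becomes $\sqrt D$ times their centroid. This shows that $\sqrt Dh$ is half-normal and that $|\det|$ is $\sqrt Dh$ times an independent factor. Under weighting by $|\det|$, the density of $h$ is thus $Dhe^{-Dh^2/2}$. Hence
$$\mathbb E\operatorname{vol}(GB_1)\le\frac{(2n)^D}{(D!)^{3/2}}\int_0^\infty Dh\,e^{-Dh^2/2-(n-D)\psi(h)}\,dh .$$

The integral over $h>\omega_D$ is at most $(D/n)^D$. For $h\le\omega_D$, the inequalities $\psi(h)\ge\sqrt{2/\pi}\,e^{-h^2/2}/(h+1)$ and $e^{-x}\le1/(ex)$ give
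$$e^{-h^2/2-(n-D)\psi(h)/D}\le\frac{\sqrt{\pi/2}\,(\omega_D+1)D}{e(n-D)} .$$
Using $D!\ge(D/e)^D$ and $(1+D\omega_D^2)^{1/D}\to1$ yields the claim. ∎

*Proof of Lemma 3:* Put $I=T\cap T'$ and $t=|T'\setminus T|$. Suppose that $\delta_{T'}\le\delta\le\delta_I/2$ and $\|A\|\le n$. In the least squares approximation of $b$ on $T'$, some index $l\in T'\setminus T$ then has a coefficient of magnitude at least $\delta_I/(2n^2)$. Hence $A_l$ lies within $2n^2\delta/\delta_I$ of $\operatorname{span}(b,A_{T'\setminus\{l\}})$, which has codimension at least $D$.

For each fixed $l$, condition on $b$ and $A_{(T\cup T')\setminus\{l\}}$. These determine that subspace, $\delta_T$, and $\delta_I$. Typicality gives $S\not\subseteq T\cup T'$, so $A_l$ is conditionally Gaussian with covariance at least $n^{-2K}$ times the identity. Including the case $\delta_I<2\delta$, the probability for the pair is therefore at most
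$$t\,\mathbb E\Big[\mathbf 1_{\{\delta_T\le\delta\}}\min\big\{1,(n^C\delta/\delta_I)^D\big\}\Big].$$

Put $\nu=\min\{D,t/2\}$. Given $A_T$, the vector $(\Pi_I-\Pi_T)b$ is Gaussian in dimension $t$, with variance $s_T^2$ in each direction. It is independent of $\Pi_Tb$, and its norm is at most $\delta_I$. A shift does not increase the Gaussian measure of a centered ball, and $\mathbb E\chi_t^{-\nu}\le C^\nu$. The displayed expression is thus at most $(n^C\delta)^\nu\Pr(\delta_T\le\delta)$.

For each $t\le2D$, there are at most $n^{2t}$ sets $T'$. Since $\delta$ is smaller than every negative power of $n$, so is $\sum_{1\le t\le2D}n^{2t}(n^C\delta)^{t/2}$. For $t>2D$, (5) bounds the corresponding sum by $n^{-Md}N_D(n^C\delta)^D\le n^{C'd-Md}$, with $M$ arbitrary. ∎

*Proof of Lemma 4:* Put $q=n(1+\epsilon)^D/N_D$. For typical $T$, let $\ell_T=|T\setminus S|\ge k/2$, and define $\theta_T$ by $\gamma_{\ell_T}\theta_T^D=q$. Since $D=o(k)$,
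$$\theta_T\sqrt{\ell_T}\sim(1+\epsilon)n^{1/D}\Delta_D .$$
By (4), the event $E_T=\{\delta_T\le\theta_T\delta_{T\cap S}\}$ is independent of $A_S$ and has probability $(1-o(1))q$.

Let $E_T^*$ be $E_T$ together with two further requirements:

- $\delta_{T\cap S}\le(1+o(1))s\sqrt{\ell_T}$;
- the inclusion in Lemma 2 holds for the projected columns outside $S\cup T$.

With sufficiently slowly vanishing errors, both requirements hold with conditional probability $1-o(1)$. Thus $X=\sum_T\mathbf 1_{E_T^*}$ has $\mathbb EX\sim n(1+\epsilon)^D$. It suffices to prove that $\mathbb EX^2\le(1+o(1))(\mathbb EX)^2$.

On $E_T^*$, we have $\delta_T\le\delta$ for a deterministic $\delta\sim(1+\epsilon)n^{1/D}s\Delta_D$. By (3), $\Pr(\delta_T\le\delta)\le e^{o(D)}q$. By Lemma 3, equal and close pairs contribute at most
$$Ce^{o(D)}\mathbb EX+4^ne^{-n^2/4}=o\big((\mathbb EX)^2\big).$$

For a far pair, put $I=(T\cap T')\setminus S$, $i=|I|$, and $\ell=\ell_T-i\ge k/4$. The events $E_T$ and $E_{T'}$ are independent given $A_{S\cup I}$. By (4),
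$$f_T:=\Pr(E_T\mid A_{S\cup I})\le\gamma_\ell\theta_T^D\beta^{-D/2},$$
where $\beta=(\delta_{(T\cap S)\cup I}/\delta_{T\cap S})^2$ is $\mathrm{Beta}((D+\ell)/2,i/2)$, or equals $1$ if $i=0$. The beta integral gives $\mathbb Ef_T^2\le q^2Q(\ell)/Q(\ell_T)$, where
$$Q(\ell)=\frac{\Gamma(\frac{\ell+D}2)\Gamma(\frac{\ell-D}2)}{\Gamma(\frac\ell2)^2}=\prod_{v\ge0}\Big(1-\frac{D^2}{(\ell+2v)^2}\Big)^{-1}.$$
The product shows that $|(\log Q)'(\ell)|\le CD^2/\ell^2$ for $\ell\ge2D$. By the Cauchy–Schwarz inequality,
$$\Pr(E_T\cap E_{T'})\le q^2\exp\big(CD^2|T\cap T'|/k^2\big).$$
By negative association, the average of the exponential over all $T'$ is at most
$$\exp\Big(\frac{|T|^2}n\big(e^{CD^2/k^2}-1\big)\Big)=e^{O(d^2/n)}=1+o(1).$$
Chebyshev's inequality completes the proof. ∎

*Proof of Lemma 5:* Let $U$ index the $k$ largest entries of a rival $y$. Let $i$ index the $k$th, and put $T=U\setminus\{i\}$. We have $U\ne S$, because a basic solution whose support contains $S$ equals $x^0$.

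Suppose that $Z\le|y_i|\le2Z$ with $Z\ge2k$. Then $P(y_{U^c})<k/(1+Z)<1/2$, so (2) gives $\|y_{U^c}\|_1\le2k/Z$. If $\|A\|\le n$, it follows that
$$a\delta_U\le n^2/Z,\qquad a\delta_T\le4nZ .$$
Given $A_U$, these inequalities confine $\Pi_Tb$ to a cylinder of volume at most $(8nZ/a)(2n^2/(aZ))^d$. The conditional density of $\Pi_Tb$ is at most $n^{K(d+1)}$.

There are $ke^\Lambda\le k(n^2a)^{d+1}$ pairs $(U,i)$, so the total probability is at most $n^{C(d+1)}Z^{1-d}$. Sum over $Z=H,2H,4H,\dots$. Since $d-1\ge(d+1)/3$, the sum tends to zero when $H$ is a sufficiently large fixed power of $n$. ∎

*Proof of Lemma 6:* We compute factorial moments, starting with a fixed number of pairwise far typical sets $T_1,\dots,T_l$. All estimates are uniform in these sets.

*1) Distances.* The overlaps of the $T_u$ with each other and with $S$ are $o(k)$. Each $T_u$ therefore contains a private set $J_u$ of $\ell=\lceil k/3\rceil$ indices, disjoint from $S$ and from the other sets. Given the columns outside $\bigcup_uJ_u$, the distances $\delta_{T_u}$ are independent.

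The variable $\rho_u=\delta_{T_u\setminus J_u}$ has the law of $s_{T_u}\chi_{D+\ell}$, so $\sqrt\ell/\rho_u\to1$ in every fixed $L^q$. Also, $\gamma_\ell\sim(\ell/2)^{D/2}/\Gamma(D/2+1)$. For fixed $\alpha_u>0$, (4) and Hölder's inequality give
$$\Pr(\mathcal E)\sim N^{-l}\prod_u\alpha_u,\qquad\mathcal E=\{\xi_{T_u}\le\alpha_u\text{ for all }u\}.\tag{9}$$

*2) The variables $\eta_{T_u}$.* Fix $\beta_u>0$. Say that $i\notin T_u$ *hits* $u$ if $nc_d\tau_{T_u,i}^d\le\beta_u$. Let $V=S\cup\bigcup_uT_u$.

First let $i\in V\setminus T_u$, and choose the private sets to avoid $i$. By (4) and Hölder's inequality, the probability given $\mathcal E$ that some $\rho_v<\sqrt\ell/2$ is $O(e^{-ck})=o(1/n)$. Outside this event, integrating over $A_{J_v}$ contributes $O(1/N)$ for each $v\ne u$. By (3) and (7), the remaining event has probability $O(1/(nN))$. Thus $i$ hits $u$ with conditional probability $O(1/n)$. Since $|V|=o(n)$, these indices are negligible.

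The columns outside $V$ are independent of $A_V$. By (7), each hits $u$ with probability $(1+o(1))\beta_u/n$. To exclude double hits, let $F_u$ project onto the $d$-dimensional space $\operatorname{span}(b,A_{T_u})^\perp$, so that
$$\tau_{T_u,i}=\|F_uA_i\|/\|\Pi_{T_u}A_i\|^2 .$$

Rotating $A_{J_u}$ within the $(d+\ell)$-dimensional space $\operatorname{span}(b,A_{T_u\setminus J_u})^\perp$ preserves its law, the event $\mathcal E$, and every $F_v$ with $v\ne u$. Hence
$$\mathbb E\big(\|F_uF_v\|^2\mid\mathcal E\big)\le d^2/(d+\ell),$$
and we may assume that $\|F_uF_v\|\le1/2$. Except with probability $O(n^{-2})$, a double hit requires both $\|F_uA_i\|$ and $\|F_vA_i\|$ to be at most $Cn^{-1/d}\log n$. This has probability $O(n^{-2}\log^{2d}n)=o(1/n)$.

Given $\mathcal E$, the $\eta_{T_u}$ are therefore asymptotically independent standard exponential variables. By (5), there are $(1-o(1))N^l$ ordered tuples of pairwise far typical sets. Together with (9), this shows that these tuples contribute the required Poisson factorial moments on rectangles.

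*3) Close sets.* Fix $R$, and consider only typical sets with $\xi_T\le R$. Let $\mathcal G$ be the event that no two of them are close. By Lemma 3, the expected number of close pairs is smaller than every negative power of $n$. In particular, $\Pr(\mathcal G)\to1$.

It remains to show that the expected number of pairwise far tuples occurring on $\mathcal G^c$ tends to zero. Any such tuple extends, by at most two sets, to a pairwise far family together with a set $T'$ close to one of its members. Let $T_1$ be the member having the largest overlap with $T'$. Every other member meets $T'$ in at most $(1/2+o(1))k$ indices, so it still has $\ell$ private indices.

For these members, $\Pr(\rho_u<n^{-C})\le(2n^{-C})^\ell$. For large $C$, this is negligible even after summing over the at most $N^{l+2}\le n^{k(l+2)}$ configurations. Otherwise, (4) shows that integrating over the private columns contributes at most $n^{C'}/N$ per member. The expected number of configurations is thus at most $o(1)$ plus a fixed power of $n$ times the expected number of close pairs. It tends to zero.

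Replace the point process by the empty process on $\mathcal G^c$. Its factorial moments then converge to those of the stated Poisson process, and the method of moments proves the lemma. ∎

## References

[1] C. Borgs, J. Chayes, and B. Pittel, "Phase transition and finite-size scaling for the integer partitioning problem," *Random Struct. Algorithms*, vol. 19, 2001.

[2] P. S. Bradley, O. L. Mangasarian, and J. B. Rosen, "Parsimonious least norm approximation," *Comput. Optim. Appl.*, vol. 11, 1998.

[3] B. Efron, "The convex hull of a random set of points," *Biometrika*, vol. 52, 1965.

[4] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.

[5] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[6] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.

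[7] H. Li, Q. Zhang, A. Cui, and J. Peng, "Minimization of fraction function penalty in compressed sensing," *IEEE Trans. Neural Netw. Learn. Syst.*; arXiv:1705.06048.

[8] Z. Li, W. Chen, H. Ge, and D. Yang, "A novel two-parameter penalty: Relaxation degree analysis and sparse signal recovery," arXiv:2603.09722, 2026.

[9] J. Lv and Y. Fan, "A unified approach to model selection and sparse recovery using regularized least squares," *Ann. Statist.*, vol. 37, 2009.

[10] K. Morita, F. Ricci-Tersenghi, and M. Ohzeki, "Phase transition in compressed sensing using log-sum penalty and adaptive smoothing," arXiv:2604.13511, 2026.

[11] C. A. Rogers and G. C. Shephard, "Some extremal problems for convex bodies," *Mathematika*, vol. 5, 1958.

[12] R. Venkataramanan and S. Tatikonda, "The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding," arXiv:1401.5272.

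[13] J. Woodworth and R. Chartrand, "Compressed sensing recovery via nonconvex shrinkage penalties," arXiv:1504.02923.

[14] S. Zhang and J. Xin, "Minimization of transformed $L_1$ penalty: Theory, difference of convex function algorithm, and robust application in compressed sensing," *Math. Program.*, vol. 169, 2018.
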